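# Learning Safe Action Models Without Bounded Concealment: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

An action model is safe if every plan it produces works in the real environment. Known sample bounds for learning such models from partial observations assume *bounded concealment*: each state variable must sometimes be seen on both sides of a single action. We determine when this assumption can be dropped, so that a log of problems and their plans is enough. Consider $n$ actions and $f$ finite-domain variables, where each action applies to each variable a map from a fixed set $\Gamma$ closed under composition. Polynomially many demonstrations suffice if and only if $\Gamma$ is a nilpotent group. For nilpotency class $c$, the optimal number is $\Theta((n^c(n+f)+\ln\frac1\delta)/\epsilon)$, and a polynomial-time algorithm attains it. Every other $\Gamma$ requires exponentially many. We also classify the case of negative preconditions, where intermediate growth appears, and we give an optimal learner for reversible conditional effects with unknown acyclic dependencies.

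## 1 Introduction

A planner needs a model of its actions, and such models are often learned from demonstrations. When a failed plan is costly, the learned model should be *safe*: it may decline a problem, but any plan it returns must succeed. The SAM algorithms achieve this from fully observed trajectories [Stern and Juba, 2017, Juba et al., 2021]. Juba, Le, and Stern [2023] extended them to masked states with two algorithms, PI-SAM and EPI-SAM. Their sample bound rests on bounded concealment, which asks that a variable be visible just before and just after an action with probability at least $\eta$. The bound grows as $1/\eta$. It therefore says nothing about the simplest kind of data, a log of problems and the plans that solved them.

In this paper, we ask for which kinds of actions safe learning is possible under *arbitrary* masking of the states along a plan. We answer this for every language of effects on individual finite-domain variables. The sample complexity is polynomial exactly when the effects form a nilpotent group, and the nilpotency class determines the polynomial. Otherwise it is exponential. Reversibility is thus necessary but not sufficient. Rotating and reflecting square tiles is learnable with no intermediate observations, while doing the same to triangular tiles is not.

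The upper bound comes from an algorithm we call Coset SAM. It does not reconstruct the hidden states. It simulates polynomially many artificial variables, each affected by at most $c$ actions, and allows an action when their joint value lies in the coset generated by the values at which that action was demonstrated. The result is a deterministic, fully observable model, so no conformant planning is needed. For commuting reversible effects and $f\ge n$, its sample bound matches the one SAM has with full observability.

We then extend the analysis in two directions. If preconditions may say $v\neq x$, the boundary moves from nilpotent groups to groups of prime-power order on each orbit. If effects may depend on other variables, we obtain the optimal sample complexity for reversible effects with bounded acyclic dependencies, and show that one dependency cycle makes it exponential.

## 2 Background and Problem Definition

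A domain has a set $F$ of $f$ variables with values in a finite set $D$, and a set $A$ of $n$ actions. A *state* assigns a value to every variable. A *literal* has the form $v=x$. A *problem* $\langle I,G\rangle$ consists of an initial state and a conjunction of goal literals. An *action model* $M$ gives each action a precondition and an effect, which is a map from states to states.

A *history* is a pair $(I,w)$, where $w$ is a sequence of actions. We write $M(I,w)$ for the state obtained by applying the effects of $w$ to $I$, ignoring preconditions. A plan $a_1\cdots a_t$ *solves* $\langle I,G\rangle$ if $M(I,a_1\cdots a_{i-1})$ satisfies the precondition of $a_i$ for every $i$, and $M(I,a_1\cdots a_t)$ satisfies $G$.

**Definition 2.1 (Effect language).** An *effect language* is a set $\Gamma\ne\{1\}$ of maps $D\to D$ that contains the identity $1$ and is closed under composition. The class $\mathcal M(\Gamma)$ consists of the models in which each action $a$ applies some $h_v(a)\in\Gamma$ to each variable $v$, and preconditions are conjunctions of literals.

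STRIPS with negation is the case where $D=\{0,1\}$ and $\Gamma$ consists of the identity and the two constant maps. Maps act on the right, so $xgg'$ means applying $g$ and then $g'$ to $x$. We write $h(a_1\cdots a_t)=h(a_1)\cdots h(a_t)$.

The language $\Gamma$ is a group exactly when all its maps are injective. In that case, let $[g,g']=g^{-1}g'^{-1}gg'$ and $[g_1,\dots,g_r]=[[g_1,\dots,g_{r-1}],g_r]$, with $[g_1]=g_1$. Let $\gamma_r$ be the subgroup generated by all $[g_1,\dots,g_r]$. These subgroups decrease with $r$ and satisfy $[\gamma_i,\gamma_j]\subseteq\gamma_{i+j}$. The group is *nilpotent of class $c$* if $\gamma_c\ne\{1\}=\gamma_{c+1}$, so class 1 means abelian. See Robinson [1996] for these and the other textbook facts about groups used below.

**Definition 2.2 (Safe learning under arbitrary masking).** A *demonstration* is a problem together with a plan that solves it in the real model. A learner knows a class $\mathcal M$ containing the real model. It receives $m$ demonstrations drawn independently from an unknown distribution $\mu$. The states visited after $I$ are masked arbitrarily, and possibly entirely.

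The learner outputs a planner, which on each problem returns a plan or declines. The planner is *safe* if every plan it returns, on any problem, solves that problem in the real model. Its *error* is the probability that it declines a problem drawn from $\mu$.

The sample complexity $m(\mathcal M)$ is the least $m$ for which some learner outputs a safe planner of error at most $\epsilon$ with probability at least $1-\delta$, for every real model, distribution and masking.

Throughout, $0<\epsilon,\delta\le 1/4$, and asymptotic constants may depend on $\Gamma$. Our algorithms are safe with certainty. Our lower bounds also cover randomized, computationally unbounded learners that are unsafe with probability $\delta$. We do assume that each demonstration names its problem. Some such assumption is necessary, since Juba et al. [2023] point out that a variable that is never seen could be a precondition of every action.

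Several algorithms learn from plans with few or no states, including ARMS [Yang et al., 2007] and FAMA [Aineto et al., 2019], but they do not guarantee safety. SIFT and its extensions [Gösgens et al., 2025, 2026] have correctness guarantees for sufficiently complete sets of traces. SIFT assumes a *well-formed* domain, in which every effect changes its variable. Aineto and Scala [2024] and Mordoch et al. [2024] learn safe models from fully observed states. The latter handle conditional effects and leave partial observability open. We know of no earlier sample-complexity classification for safe planning with hidden intermediate states.

Our tools have a longer history. Learning by closure under algebraic operations appears in Helmbold et al. [1992] and Idziak et al. [2010]. Nilpotency governs the orders of relatively free groups [Higman, 1967] and the ability of group programs to compute conjunctions [Barrington et al., 1990]. The use of commutators as conjunctions is best known from Barrington [1989]. Our contribution is the classification of safe planning, with optimal learners and lower bounds that hold whatever plans the learner chooses.

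## 3 Coset SAM Learning

A small example shows why a new kind of model is needed. Suppose that every demonstration is the plan $ab$, with $v=0$ at both ends and the middle state masked. Perhaps neither action changes $v$, and $b$ requires $v=0$. Perhaps both change it, and $b$ requires $v=1$. EPI-SAM retains every precondition that occurs in some consistent model, so it never applies $b$, however much data it receives. Yet repeating $ab$ from the same initial state is safe. The optimality theorem for EPI-SAM concerns preconditions that are safe state by state. We will instead put conditions on histories.

A *test* is an action or a literal. A history $(I,w)$ *passes* an action if $M(I,w)$ satisfies its precondition, and passes a literal if $M(I,w)$ satisfies that literal.

**Definition 3.1 (Coset summary).** A *coset summary* for $\mathcal M$ gives, for each test $\theta$, a finite group $N_\theta$ and a map $\Phi_\theta$ from histories to $N_\theta$, with the following property. For each $M\in\mathcal M$ there is a set $C_\theta\subseteq N_\theta$, either empty or a coset of a subgroup, such that a history passes $\theta$ in $M$ exactly when its image lies in $C_\theta$. The *size* of the summary is $L=\sum_\theta(1+\log_2|N_\theta|)$.

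The maps $\Phi_\theta$ are known to the learner, and the sets $C_\theta$ are not. An intersection of cosets is empty or a coset. The smallest coset containing $z_0,\dots,z_j$ is their *hull*, $\langle z_1z_0^{-1},\dots,z_jz_0^{-1}\rangle z_0$. The hull of the empty set is empty.

**Observation 3.2 (Coset rule).** *If some histories pass $\theta$, then so does every history whose image under $\Phi_\theta$ lies in the hull of their images.*

**Algorithm 1: Coset SAM**

1. Set $S_\theta\leftarrow\emptyset$ for every test $\theta$.
2. For each demonstration $(\langle I,G\rangle,a_1\cdots a_t)$:
   - for each $i$, add $\Phi_{a_i}(I,a_1\cdots a_{i-1})$ to $S_{a_i}$;
   - for each literal $\ell$ of $G$, add $\Phi_\ell(I,a_1\cdots a_t)$ to $S_\ell$;
   - for each literal $\ell$ observed after a step $i$, add $\Phi_\ell(I,a_1\cdots a_i)$ to $S_\ell$.
3. Return the hull $\hat C_\theta$ of each $S_\theta$.

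A plan $a_1\cdots a_t$ is *certified* for $\langle I,G\rangle$ if $\Phi_{a_i}(I,a_1\cdots a_{i-1})\in\hat C_{a_i}$ for every $i$, and $\Phi_\ell(I,a_1\cdots a_t)\in\hat C_\ell$ for every literal $\ell$ of $G$. The planner returns a certified plan if one exists.

**Lemma 3.3.** *Coset SAM is safe. Given $m\ge(2L+8\ln\frac1\delta)/\epsilon$ demonstrations, its error is at most $\epsilon$ with probability at least $1-\delta$.*

Proofs not given in the main text are in Section 7.

**Summaries for Nilpotent Effects** Let $\Gamma$ be nilpotent of class $c$. Choose a base point in each orbit of $\Gamma$ on $D$. For $x\in D$, let $o(x)$ be the base point of its orbit, and fix $\tau(x)\in\Gamma$ with $o(x)\tau(x)=x$.

A *probe* is a pair $(v,h)$ with $v\in F\cup\{\bot\}$ and $h:A\to\Gamma$. Its value on a history is
$$e_{v,h}(I,w)=\tau(I[v])\,h(w)\quad(v\in F),\qquad e_{\bot,h}(I,w)=h(w).$$
A probe $(\bot,h)$ is *sparse* if $h(a)\neq1$ for at most $c$ actions. A probe $(v,h)$ with $v\in F$ is *sparse* if this holds for at most $c-1$ actions. The real effects need not be sparse. The next lemma, a form of the standard factorization of cube groups [Host and Kra, 2005], shows why sparse probes are enough.

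**Lemma 3.4.** *Let $g_1,\dots,g_t\in\Gamma$ carry labels $j_1,\dots,j_t$ from a finite set $J$. For $S\subseteq J$, let $u(S)$ be the ordered product of the $g_i$ with $j_i\in S$. If $u(S)=1$ whenever $|S|\le c$, then $u(J)=1$.*

Identify the set $D$ with $\mathbb Z_{|D|}$. Let $\Phi^v(I,w)$ list $o(I[v])$ and the values of all sparse probes of the forms $(v,h)$ and $(\bot,h)$. It takes values in the product of $\mathbb Z_{|D|}$ and a power of $\Gamma$. For a literal on $v$, use the summary $\Phi^v$. For an action, use the list of all $o(I[v])$ and all sparse probe values.

**Lemma 3.5.** *These maps form a coset summary for $\mathcal M(\Gamma)$ of size $O(n^c(n+f))$.*

*Proof.* Fix a model and a literal $v=y$, and put $h=h_v$. A history passes the literal exactly when $o(I[v])=o(y)$ and $e_{v,h}(I,w)$ lies in $Y=\{g:o(y)g=y\}$. The set $Y$ is a coset of a stabilizer.

Let $W$ be the free group on $A\sqcup D$, and view the history as the element $I[v]\,w$ of $W$. Every probe on $v$ or $\bot$ extends to a homomorphism $W\to\Gamma$, which sends $x\in D$ to $\tau(x)$ or to $1$, respectively. Let $\psi$ be the tuple of the sparse ones.

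Suppose $\psi(z)=1$. Write $z$ as a product of generators and their inverses, and let $g_i$ be the image of the $i$th factor under $e_{v,h}$. Label each factor by its action, or by a single extra label $*$ if it comes from $D$. For $|S|\le c$, the product $u(S)$ is the value of a sparse probe on $z$, so it equals $1$. Lemma 3.4 gives $e_{v,h}(z)=1$.

Hence $e_{v,h}=\lambda\circ\psi$ for a homomorphism $\lambda:\psi(W)\to\Gamma$. The history passes exactly when $\Phi^v(I,w)$ lies in $\{o(y)\}\times\lambda^{-1}(Y)$, which is empty or a coset. A precondition is a conjunction of literals, so its passing set is an intersection of preimages of such sets under coordinate projections.

There are $O(n^c)$ sparse probes on $\bot$, and $O(n^{c-1})$ on each variable. Thus
$$L=n\cdot O(n^c+fn^{c-1})+f|D|\cdot O(n^c)=O(n^c(n+f)).\qquad\square$$

Each $N_\theta$ is a product of polynomially many groups of constant order, and so is a permutation group of polynomial degree. Membership in a subgroup given by generators is decidable in polynomial time [Furst et al., 1980]. Learning and checking a plan therefore take polynomial time. Each action updates each probe in a known way, so finding a certified plan is an ordinary deterministic search over states of polynomial size.

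**Sample Complexity Analysis** Our main theorem says that this learner is optimal, and that no other effect language admits polynomial sample complexity.

**Theorem 3.6 (Dichotomy).** *For every effect language $\Gamma$ there is a constant $K$ such that the following holds for $n\ge K$.*

*(a) If $\Gamma$ is a nilpotent group of class $c$ and $f\ge K\log n$, then*
$$m(\mathcal M(\Gamma))=\Theta\!\left(\frac{n^c(n+f)+\ln(1/\delta)}{\epsilon}\right).$$
*Coset SAM attains the upper bound in polynomial time, for all $n$ and $f$.*

*(b) Otherwise, for $f\ge n$,*
$$\frac{2^{\Omega(n)}}{\epsilon}\le m(\mathcal M(\Gamma))\le\frac{f\,2^{O(n)}+8\ln(1/\delta)}{\epsilon}.$$
*Even if demonstrated plans have length at most $n$, at least $n^{\Omega(\log n)}/\epsilon$ demonstrations are needed. Both lower bounds persist when final states are fully observed.*

The lower bounds use a planning version of the star number of Hanneke and Yang [2015]. Mordoch et al. [2024] use a construction of this kind under full observability.

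**Definition 3.7 (Trap family).** A *trap family* indexed by a nonempty set $X$ consists of a model $M_0$ and, for each $\xi\in X$, a problem $P_\xi$, a plan $\pi_\xi$ and a model $M_\xi$, such that:

1. $\pi_\xi$ is the only solution of $P_\xi$ in $M_0$;
2. $\pi_\xi$ solves $P_\xi$ in $M_\zeta$ if and only if $\xi\ne\zeta$.

The family is *silent* if, whenever $\xi\neq\zeta$, the plan $\pi_\xi$ reaches the same final state in $M_\zeta$ as in $M_0$.

**Lemma 3.8.** *If $\mathcal M$ contains the models of a trap family, then*
$$m(\mathcal M)\ge\max\left\{\frac{|X|}{13\epsilon},\ \frac{\ln(1/\delta)}{8\epsilon}\right\}.$$
*For a silent family, this holds even when final states are observed.*

Condition 1 stops the planner from avoiding a trap by choosing another plan. We enforce it with a *script*: a list of rules, each a nonempty string of *steps* and calls to earlier rules. All steps written in the rules are distinct. The *size* of the script is the total length of its rules. Its *expansion* is the sequence of steps obtained by running the last rule. Each step has $q\ge2$ *versions*, which are distinct actions, and a *choice* selects one version of each step.

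**Lemma 3.9.** *Consider a script of size $b$, and suppose that $\Gamma$ is a group or that the script has one rule. There is a model in $\mathcal M(\Gamma)$ with $O(bq)$ actions and $O(b\log q)$ variables with the following property. For every choice, some problem has as its only solution the expansion with the chosen versions, together with two bookkeeping actions per executed call.*

We call these variables *control* variables. To them we add *targets*, each a variable or a constant-size block of variables. Unless stated otherwise, $M_0$ neither changes nor tests a target. The models $M_\zeta$ differ from $M_0$ only on targets. Surplus variables are left untouched, and surplus actions are disabled by a precondition that never holds.

**Lemma 3.10.** *Let $g_1,\dots,g_r$ belong to a group of constant order $k$ that permutes the values of a target, and suppose $[g_1,\dots,g_r]\ne1$. Suppose that actions may apply each $g_t^{\pm1}$ to a target, and that the control variables use a group language. Then with $O(rq)$ actions and $O(r\log q)$ control variables there are:*

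*(a) a silent trap family of size $q^{r+1}$, with one target and plans of length $O(k^r)$;*

*(b) a trap family of size $q^rj$, with $j$ targets.*

*Proof.* Put $z=[g_1,\dots,g_r]$. Choose a target value $x$ with $xz\ne x$, and a literal $\ell$ that holds at $x$ but not at $xz$. Every target starts at $x$. Use the rules
$$R_1=\alpha_1,\qquad R_t=R_{t-1}^{\,k-1}\,\beta_t\,R_{t-1}\,\alpha_t\quad(2\le t\le r),$$
where a power denotes repeated calls. If each $\alpha_t$ applies $g_t$ and each $\beta_t$ applies $g_t^{-1}$, then $R_r$ applies $z$, because $g^{k-1}=g^{-1}$. If any $g_t$ is replaced by $1$, then $R_r$ applies $1$.

For (a), add a step $\chi$ and the rule $R_{r+1}=R_r\,\chi\,R_r^{\,k-1}$. Let $X=[q]^{r+1}$. Problem $P_\xi$ chooses version $\xi_t$ of $\alpha_t$ and $\beta_t$, and version $\xi_{r+1}$ of $\chi$. In $M_\zeta$, version $\zeta_t$ of $\alpha_t$ applies $g_t$, version $\zeta_t$ of $\beta_t$ applies $g_t^{-1}$, and version $\zeta_{r+1}$ of $\chi$ requires $\ell$. All other actions ignore the target.

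At $\chi$, the target has value $xz$ if the first $r$ coordinates of $\xi$ and $\zeta$ agree, and $x$ otherwise. So the plan fails exactly when $\xi=\zeta$. The rule $R_r$ runs $k$ times in total, so the target ends at $x$ and the family is silent. The plan lengths of the rules satisfy $T_1=1$ and $T_t\le k(T_{t-1}+2)+2$, giving $T_{r+1}=O(k^r)$.

For (b), stop at $R_r$. An index consists of $\xi\in[q]^r$ and one of the $j$ targets. Its problem makes the choice $\xi$ and adds $\ell$, on that target, to the goal. Its model applies the effects above to that target only. The goal fails exactly when both the choice and the target agree. □

*Proof of Theorem 3.6.* (a) The upper bound follows from Lemmas 3.3 and 3.5. Since $\gamma_c\ne\{1\}$, Lemma 3.10 applies with $r=c$ and $q=\Theta(n)$. For large $K$, at least $f/2$ variables remain as targets. We obtain trap families of sizes $\Omega(n^{c+1})$ and $\Omega(n^cf)$, and Lemma 3.8 gives the lower bound.

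(b) First let $\Gamma$ be a non-nilpotent group of order $k$. Then Lemma 3.10(a) applies for every $r$. Taking $q=2$ and $r=\Theta(n)$ gives a silent family of size $2^{\Omega(n)}$. Taking $q=\lfloor\sqrt n\rfloor$ and $r=\lfloor\frac12\log_kn\rfloor$ gives one of size $n^{\Omega(\log n)}$, with plans of length $O(\sqrt n)$.

Next suppose that $\Gamma$ is not a group. Some power $e$ of a non-injective map is idempotent, and $e\ne1$. Choose $x$ with $y=xe\ne x$, and note that $ye=y$. Use the one-rule script $\alpha_1\cdots\alpha_r\chi$ with $q=2$ and $r=\Theta(n)$, and a target $v$ starting at $x$. For $\xi\in\{1,2\}^r$, problem $P_\xi$ chooses version $\xi_t$ of $\alpha_t$ and version 1 of $\chi$.

In all models, including $M_0$, the step $\chi$ applies $e$ to $v$. In $M_\zeta$, version $3-\zeta_t$ of $\alpha_t$ also applies $e$, and $\chi$ requires $v=y$. The value before $\chi$ is $y$ exactly when $\xi\ne\zeta$, and the final value is $y$. This is a silent family of size $2^r$ with plans of length $r+1\le n$. Lemma 3.8 now gives all the lower bounds.

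For the upper bound, a *local model* of a variable lists each action's effect on it and the values that the action allows. Each variable has at most $(|\Gamma|2^{|D|})^n$ local models. Keep those under which every demonstration meets its preconditions and goal on that variable. Certify a plan if it does the same under all the kept local models. This is safe, since the real local models are always kept. Each uncertified demonstration eliminates a local model, so the proof of Lemma 3.3 applies with $L=f(|\Gamma|2^{|D|})^n$. □

## 4 Extensions of Coset SAM

Algorithm 1 needs only a coset summary. We now supply summaries for two richer classes. Both use $\binom w\sigma$, the number of occurrences of the word $\sigma$ as a subsequence of $w$. These counts can be updated one action at a time, since $\binom{wa}{\sigma a}=\binom w{\sigma a}+\binom w\sigma$ and the other counts do not change. Their connection with groups of prime-power order is classical [Eilenberg, 1976].

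**Negative Preconditions** Let $\mathcal M^{\ne}(\Gamma)$ extend $\mathcal M(\Gamma)$ by allowing conjuncts $v\ne x$ in preconditions. This adds nothing for Boolean variables, but for larger value sets it changes the classification.

**Theorem 4.1.** *For fixed $\epsilon$ and $\delta$, $m(\mathcal M^{\ne}(\Gamma))$ is polynomially bounded in $n$ and $f$ if and only if $\Gamma$ is a group that induces a permutation group of prime-power order on each of its orbits. In that case, Coset SAM learns the class in polynomial time.*

A *matching vector family* in $\mathbb Z_d^r$ is a list of pairs $(u_\xi,y_\xi)$ such that $\langle u_\xi,y_\zeta\rangle=0$ exactly when $\xi=\zeta$. Let $\mathrm{MV}(d,r)$ be its maximum size. For fixed $d$ with two distinct prime factors, Grolmusz [2000] proved that $\mathrm{MV}(d,r)\ge\exp(\Omega(\log^2r/\log\log r))$.

*Proof of Theorem 4.1.* Suppose that $\Gamma$ induces a $p$-group on an orbit $O$, and view its elements as permutation matrices on $\mathbb F_p^O$. A $p$-group acting on a nonzero $\mathbb F_p$-space fixes a nonzero vector. By induction on quotients, these matrices are simultaneously unitriangular. Hence any product of $|O|$ factors of the form $g-1$ is zero. Expanding $h(w)=\prod_i\bigl(1+(h(a_i)-1)\bigr)$ gives
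$$h(w)=\sum_{|\sigma|<|O|}\binom w\sigma\,(h(\sigma_1)-1)\cdots(h(\sigma_{|\sigma|})-1).$$
So for any $Y\subseteq O$, the indicator of $I[v]h(w)\in Y$ is an $\mathbb F_p$-linear function of the numbers
$$\mathbf 1[I[v]=x]\binom w\sigma\bmod p,\qquad x\in O,\ |\sigma|<|O|.$$
Let the summary list these numbers for all variables and orbits. A test requires the indicators of its forbidden sets of values to vanish, which defines a subgroup. The summary has size $O((n+f)fn^{|D|-1})$, and Lemma 3.3 applies.

For the converse, Theorem 3.6 lets us assume that $\Gamma$ is a nilpotent group. Suppose that the group induced on some orbit has order divisible by distinct primes $p$ and $p'$. It is the direct product of its Sylow subgroups, so it has a central element of order $d=pp'$. Let $z\in\Gamma$ induce this element, and let $x$ lie in the orbit. A central element of a transitive group that fixes one point fixes them all. Thus $xz^i=x$ exactly when $d$ divides $i$.

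Take a largest matching vector family in $\mathbb Z_d^r$. Use the script $\alpha_1\cdots\alpha_r\chi$, with versions $0,\dots,d-1$ and a target $v$ starting at $x$. Problem $P_\xi$ chooses version $u_\xi[t]$ of $\alpha_t$ and version 0 of $\chi$. In $M_\zeta$, version $i$ of $\alpha_t$ applies $z^{i\,y_\zeta[t]}$, and $\chi$ requires $v\ne x$. The plan fails exactly when $\langle u_\xi,y_\zeta\rangle=0$. This trap family has size $\mathrm{MV}(d,r)$ and uses $O(r)$ actions and variables. By Lemma 3.8, the sample complexity is superpolynomial. □

With negative preconditions, the gap between polynomial and exponential growth disappears.

**Theorem 4.2.** *Let $\Gamma$ be the shifts of $\mathbb Z_6$. For fixed $\epsilon$ and $\delta$, and $f\ge n$,*
$$\Omega\bigl(\mathrm{MV}(6,\Omega(n))\bigr)\le m(\mathcal M^{\ne}(\Gamma))\le O\bigl(nf\cdot\mathrm{MV}(6,n+1)\bigr).$$
*For $f=n$, the sample complexity is therefore superpolynomial and at most $2^{O(n/\log n)}$.*

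**Conditional Effects** So far, each variable has evolved independently. EPI-SAM also relies on this independence, and Juba et al. [2023] note that conditional effects break it. We now let Boolean variables interact.

**Definition 4.3 (Flip model).** In a *flip model*, each action has a conjunctive precondition and a list of effects "when $\varphi$, flip $v$". Here $\varphi$ is a conjunction of literals, evaluated before the action. A variable changes if an odd number of its flips fire. The model has *weight at most $\kappa$* if some $\omega:F\to\{1,\dots,\kappa\}$ satisfies
$$\omega(v)>\sum_{u\text{ occurring in }\varphi}\omega(u)$$
for every effect. We denote this class by $\mathcal F_\kappa$.

If antecedents have at most $j$ literals and chains of effect dependencies have at most $d$ edges, the weight is at most $1+j+\dots+j^d$. Preconditions do not count toward the weight. The learner knows $\kappa$, but neither $\omega$ nor the dependencies.

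**Theorem 4.4.** *For each fixed $\kappa\ge1$ there is a constant $K$ such that, for $n\ge K$ and $f\ge K\log n$,*
$$m(\mathcal F_\kappa)=\Theta\!\left(\frac{n(n+f)^\kappa+\ln(1/\delta)}{\epsilon}\right).$$
*Coset SAM attains this bound in polynomial time. If two variables may each occur in the other's antecedents, then $2^{\Omega(n)}/\epsilon$ demonstrations are needed for $f\ge n$.*

*Proof.* We work over $\mathbb F_2$. Call $\binom w\sigma\prod_{u\in U}I[u]$ a *monomial* of degree $|\sigma|+|U|$. Let $V_d$ be the space of functions on histories spanned by the monomials of degree at most $d$.

We have $V_dV_{d'}\subseteq V_{d+d'}$. Indeed, classify a pair of occurrences of $\sigma$ and $\sigma'$ by the union of their positions. This expresses $\binom w\sigma\binom w{\sigma'}$ as a combination of counts $\binom w\rho$ with $|\rho|\le|\sigma|+|\sigma'|$, with coefficients independent of $w$ [Chen et al., 1958].

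We claim that $M(I,w)[v]$ equals $I[v]$ plus a combination of monomials of degree at most $\omega(v)$ with nonempty $\sigma$. In particular, it lies in $V_{\omega(v)}$. We use induction on $\omega(v)$. Let $\phi_{a,v}(I,w)$ be the parity of the flips of $v$ that $a$ fires in state $M(I,w)$. Each antecedent is a product of literals whose weights sum to less than $\omega(v)$, so $\phi_{a,v}\in V_{\omega(v)-1}$. The claim now follows from the identities
$$M(I,w)[v]=I[v]+\sum_{a\in A}\ \sum_{i:\,a_i=a}\phi_{a,v}(I,a_1\cdots a_{i-1}),\qquad\sum_{i:\,a_i=a}\binom{a_1\cdots a_{i-1}}{\sigma}=\binom w{\sigma a}.$$

There are $O(n(n+f)^{\kappa-1})$ monomials of degree at most $\kappa$ with nonempty $\sigma$. Let the summary list their values, together with $I$ for an action test, or with $I[v]$ for a literal on $v$. By the claim, each test is a system of affine equations in its summary. The size is $O(n(n+f)^\kappa)$, so Lemma 3.3 gives the upper bound. Hulls are computed by Gaussian elimination.

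For the lower bound, the control variables use unconditional flips, and we build two trap families.

- Take a target block $v_1,\dots,v_\kappa$, with $\omega(v_t)=t$. Let $g_1$ flip $v_1$, and let $g_t$ flip $v_t$ when $v_{t-1}=1$. These maps are involutions, and by induction $[g_1,\dots,g_t]$ flips just $v_t$. Lemma 3.10(a) gives a family of size $\Omega(n^{\kappa+1})$.
- Take a one-step script with $q=\Theta(n)$, and split the remaining variables into $\kappa$ sets of size $\Theta(f)$. An index $(i,u_1,\dots,u_\kappa)$ selects a version and one variable from each set. Its problem chooses version $i$, sets exactly $u_1,\dots,u_{\kappa-1}$ to 1 among these variables, and adds $u_\kappa=0$ to the goal. In its model, version $i$ flips $u_\kappa$ when $u_1=\dots=u_{\kappa-1}=1$. The goal fails exactly when the two indices agree. This family has size $\Omega(nf^\kappa)$.

Lemma 3.8, applied to the larger family, gives the lower bound.

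Finally, let $g$ be "when $u=1$, flip $v$" and let $g'$ be "when $v=1$, flip $u$". These involutions generate $S_3$. The element $z=[g,g']$ has order 3 and satisfies $[z,g']=z$. So $[g,g',\dots,g']\ne1$ at every length. Apply Lemma 3.10(a) with $q=2$ and $r=\Theta(n)$, and then Lemma 3.8. □

## 5 Examples

Table 1 applies the theorems to familiar effects.

| Effects on a variable | Preconditions $v=x$ | Also $v\ne x$ |
|---|---|---|
| Boolean flips | $\Theta(nf)$ | $\Theta(nf)$ |
| Shifts modulo 5, 7, 8 or 9 | $\Theta(nf)$ | polynomial |
| Shifts modulo 6 | $\Theta(nf)$ | superpolynomial, $2^{o(n)}$ |
| Symmetries of a square | $\Theta(n^2f)$ | polynomial |
| Symmetries of a regular octagon | $\Theta(n^3f)$ | polynomial |
| Symmetries of an equilateral triangle | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| Unrestricted STRIPS adds and deletes | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

Table 1: Sample complexity under arbitrary masking, for fixed $\epsilon,\delta$ and $n\le f\le\mathrm{poly}(n)$.

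The last row does not exclude useful fragments of STRIPS. Suppose every effect $v:=y$ comes with a precondition $v=x$, as in well-formed domains. Replacing the effect by the shift $y-x$ on $\mathbb Z_{|D|}$ preserves all valid plans and their trajectories. Such domains are therefore safely learnable from $O((n(n+f)+\ln\frac1\delta)/\epsilon)$ demonstrations with no intermediate states.

Theorem 4.4 covers domains such as Briefcase. On legal states, moving the briefcase between two distinct places flips two location variables of each object inside it. Putting an object in or taking it out is an unconditional flip. The weight is 2, regardless of the number of objects.

## 6 Conclusion and Future Work

For effects on individual variables and preconditions of the form $v=x$, safe learning from polynomially many demonstrations survives arbitrary masking exactly when the effects form a nilpotent group. Coset SAM is efficient and sample-optimal in all these cases. For every other effect language, a polynomial guarantee needs some further assumption, such as bounded concealment.

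Our results concern grounded domains, and safety depends on the real model belonging to the declared class. Natural next steps are lifted domains, an experimental evaluation, and the exact sample complexity of solvable non-nilpotent groups when plans have polynomial length.

## 7 Supplementary Material

### 7.1 Coset SAM Upper Bounds

*Proof of Lemma 3.3.* Every element added to $S_\theta$ comes from a history that passes $\theta$ in the real model. Hence $\hat C_\theta\subseteq C_\theta$, and every certified plan is a solution.

Observed literals only enlarge the hulls, so to bound the error we may assume there are none. Process the demonstrations in order. One whose plan is uncertified on arrival strictly enlarges some hull. A hull becomes nonempty once, and by Lagrange's theorem each later enlargement at least doubles it. So at most $L$ demonstrations are uncertified on arrival.

Let $p_j$ be the probability that a fresh demonstration is uncertified after $j$ have been processed. This sequence is nonincreasing, and $p_m$ bounds the error. Let $Y_j=1$ if demonstration $j$ is uncertified on arrival or $p_{j-1}\le\epsilon$, and let $Y_j=0$ otherwise. Given the past, $Y_j=1$ with probability at least $\epsilon$. Thus $\sum_jY_j$ stochastically dominates a binomial variable with parameters $m$ and $\epsilon$.

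If $p_m>\epsilon$, then $\sum_jY_j\le L\le\epsilon m/2$. By the Chernoff bound, this has probability at most $e^{-\epsilon m/8}\le\delta$. □

*Proof of Lemma 3.4.* Work in the group of functions $2^J\to\Gamma$ under pointwise multiplication. For nonempty $T\subseteq J$, let $g^T$ take the value $g$ on supersets of $T$ and the value $1$ elsewhere. Define the subgroup $B_T=\{g^T:g\in\gamma_{|T|}\}$.

List the nonempty subsets of $J$ as $T_1,T_2,\dots$ in order of nondecreasing size. Let $H_i$ be generated by all $B_{T_j}$ with $j\ge i$, and let it be trivial past the end of the list. Then $u=\prod_ig_i^{\{j_i\}}$ lies in $H_1$.

For $g\in\gamma_{|T|}$ and $k\in\gamma_{|T'|}$, we have
$$[g^T,k^{T'}]=[g,k]^{T\cup T'}\in B_{T\cup T'}.$$
The set $T\cup T'$ comes no earlier than $T$ in the list. So every $H_i$ is normal in $H_1$, and $H_i=B_{T_i}H_{i+1}$.

No later set is contained in $T_i$, so every member of $H_{i+1}$ equals $1$ at $T_i$. It follows that a member of $H_i$ that equals $1$ at $T_i$ lies in $H_{i+1}$. Applying this in turn to all sets of size at most $c$ shows that $u$ lies in the group generated by the $B_T$ with $|T|>c$. These subgroups are trivial, so $u$ is identically $1$. □

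### 7.2 Lower Bound Constructions

*Proof of Lemma 3.8.* Mask every state after the initial one. For a silent family, final states may be left visible. Fix an *idle* demonstration with an empty goal and an empty plan. It is valid in every model.

Let $\mu$ spread mass $4\epsilon$ uniformly over the demonstrations $(P_\xi,\pi_\xi)$ and put the remaining mass on the idle one. In $M_0$, a safe planner of error at most $\epsilon$ must return $\pi_\xi$ on $P_\xi$ for at least three quarters of the indices. The learner outputs such a planner with probability at least $3/4$. So for some $\xi$, its planner returns $\pi_\xi$ on $P_\xi$ with probability at least $9/16$.

Move the mass of this $\xi$ to the idle demonstration. The new distribution is valid in $M_\xi$, where returning $\pi_\xi$ on $P_\xi$ is unsafe and so has probability at most $1/4$. The two samples can be coupled to look identical unless $\xi$ is drawn, which has probability at most $4\epsilon m/|X|$. Hence $4\epsilon m/|X|\ge5/16$, which gives the first bound.

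For the second bound, fix any $\xi$. An all-idle sample occurs with certainty in $M_\xi$ under the idle distribution. On that sample, the learner's planner therefore returns $\pi_\xi$ on $P_\xi$ with probability at most $\delta$.

Now take $M_0$, with mass $2\epsilon$ on $(P_\xi,\pi_\xi)$ and the rest idle. The sample is all idle with probability $(1-2\epsilon)^m\ge e^{-4\epsilon m}$. In that event the learner fails with probability at least $1-\delta$. So $(1-\delta)e^{-4\epsilon m}\le\delta$. Since $1-\delta\ge\sqrt\delta$, we get $m\ge\ln(1/\delta)/(8\epsilon)$. □

*Proof of Lemma 3.9.* Choose $x_0\ne x_1$ with $x_0g=x_1$ for some $g\in\Gamma$, and call these values *off* and *on*. An action can require a variable to be off and turn it on. If $\Gamma$ is a group, it can also do the reverse. Below, every action that changes a flag requires the flag's old value as a precondition.

Store the choice in binary, in variables that no action changes. Each version of a step requires its own code, so only the chosen versions can be applied.

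For a script with one rule, use flags $\mathit{at}_0,\dots,\mathit{at}_b$, with only $\mathit{at}_0$ on initially. Step $j$ requires $\mathit{at}_{j-1}$ to be on and turns $\mathit{at}_j$ on. The goal is that $\mathit{at}_b$ is on. Each step must then run exactly once, in order.

For a group and rules $R_1,\dots,R_T$, use a flag $\mathit{at}_{t,j}$ for each $t$ and each $0\le j\le|R_t|$. Use a further flag $\mathit{wait}_{t,j}$ for each call. A step at position $j$ of $R_t$ turns $\mathit{at}_{t,j-1}$ off and $\mathit{at}_{t,j}$ on. A call to $R_{t'}$ at that position has two bookkeeping actions:

- The entry action turns $\mathit{at}_{t,j-1}$ off, and turns $\mathit{wait}_{t,j}$ and $\mathit{at}_{t',0}$ on.
- The return action turns $\mathit{wait}_{t,j}$ and $\mathit{at}_{t',|R_{t'}|}$ off, and turns $\mathit{at}_{t,j}$ on.

Initially the only flag that is on is $\mathit{at}_{T,0}$. The goal is that $\mathit{at}_{T,|R_T|}$ is on. By induction along an execution, exactly one $\mathit{at}$ flag is on, and the $\mathit{wait}$ flags that are on form the call stack. Rules call only earlier rules, so the stack holds at most one call to each rule. Hence exactly one action is applicable until the goal is reached, and none is applicable afterwards. □

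### 7.3 Counters Modulo Six

*Proof of Theorem 4.2.* The lower bound comes from the trap family in the proof of Theorem 4.1, with $d=6$ and $r=\Theta(n)$.

For the upper bound, let the planner return a plan whenever one exists that is a solution in every model in which all the demonstrations are valid. This planner is safe.

Draw $m+1$ demonstrations. Call index $i$ *isolated* if some model $M_i$ in the class makes demonstration $i$ invalid and all the others valid. If the planner trained on the other demonstrations declines problem $i$, then $i$ is isolated. By symmetry, the expected error after $m$ samples is at most the maximum number of isolated indices divided by $m+1$.

For each isolated $i$, choose a history $(I_i,w_i)$ of its demonstration that fails a required test $\theta$ in $M_i$. Choose a variable $v$ whose value $y=M_i(I_i,w_i)[v]$ is forbidden by that test. Label $i$ with $(\theta,v,x,y)$, where $x=I_i[v]$. There are $O(nf)$ possible labels.

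Fix a label. For each index $i$ carrying it, let $u_i\in\mathbb Z_6^n$ count the actions in $w_i$, and let $h_i\in\mathbb Z_6^n$ list the shifts applied to $v$ in $M_i$. Then $x+\langle u_i,h_i\rangle=y$. For another index $j$ with this label, the history $(I_j,w_j)$ passes $\theta$ in $M_i$, so $x+\langle u_j,h_i\rangle\ne y$.

The pairs $\bigl((1,u_i),(x-y,h_i)\bigr)$ therefore form a matching vector family in $\mathbb Z_6^{n+1}$. So at most $O(nf\cdot\mathrm{MV}(6,n+1))$ indices are isolated. By Markov's inequality, $O(nf\cdot\mathrm{MV}(6,n+1)/(\epsilon\delta))$ demonstrations suffice.

Finally, Bhowmick et al. [2014, Theorem 2] proved that $\mathrm{MV}(d,n)\le2^{O(n/\log n)}$ for fixed $d$, assuming the polynomial Freiman–Ruzsa conjecture in $\mathbb Z_d^n$. Gowers et al. [2024] proved that conjecture. Together with the lower bound of Grolmusz [2000], this gives the last assertion. □
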